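# Minimax Regret of Every Deterministic Policy Class in Mixing MDPs with Adversarial Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online Markov decision processes (MDPs) in which an oblivious adversary picks the transition kernels and the losses, both are revealed after each round, and every kernel mixes uniformly with a known mixing time $\tau\ge1$. Abbasi-Yadkori, Bartlett, Kanade, Seldin and Szepesvári bounded the regret against a finite policy class $\Pi$ by $O(\tau^2\sqrt{T\log|\Pi|}+\log|\Pi|)$. We determine the minimax regret of each individual class of deterministic policies, finite or infinite, up to universal constants. Given at least two states, at least two policies and $T\ge5\tau$, it is
$$\Theta\Big(\min\big\{T,\sqrt{\tau T\,D_\tau(\Pi)}\big\}\Big).$$
Here $D_\tau(\Pi)\le\log|\Pi|$ is the logarithm of a discounted count of the leaves of decision trees. With $A$ actions and Littlestone dimension $L$, it lies between constant multiples of $L$ and $L\log(\tau A)$, and both extremes occur.

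For classes of randomized policies, we bound the regret by a sequential Rademacher complexity. When $T\ge12\tau$, this bound is tight for every class up to a factor $O(\log T)$ and an additive $O(\tau)$. We make no claim of computational efficiency.

## 1 Introduction

A controller often acts on a system whose response changes for reasons it cannot model. A router faces shifting traffic, and a warehouse faces shifting suppliers. A natural goal is then to do nearly as well as the best rule from a given family. Such families are often infinite, so one needs to know which property of the family sets the cost of learning.

We study this question in the game of Abbasi-Yadkori et al. [1]:

1. An oblivious adversary fixes kernels $m_1,\dots,m_T$ and losses $\ell_1,\dots,\ell_T$ with values in $[0,1]$. The initial state $x_1$ is fixed.
2. In round $t$:
   - (a) the learner sees $x_t$ and plays an action $a_t$;
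   - (b) the next state is drawn from $m_t(\cdot|x_t,a_t)$;
   - (c) the learner pays $\ell_t(x_t,a_t)$ and is shown $m_t$ and $\ell_t$.

Let $(x_t^\pi,a_t^\pi)$ be the trajectory of a fixed policy $\pi$ under the same kernels. The regret against $\pi$ is $R_T(\pi)=\sum_t\ell_t(x_t,a_t)-\sum_t\ell_t(x_t^\pi,a_t^\pi)$. When the kernels mix uniformly in time $\tau$, the main theorem of [1] gives, for all $\pi\in\Pi$,
$$\mathbb E[R_T(\pi)]\le(4+2\tau^2)\sqrt{T\log|\Pi|}+\log|\Pi|.\tag{1}$$

Infinite classes are handled in [1] by covering them in a supremum norm. Distinct deterministic policies are at maximal distance in that norm, so covering gives nothing for an infinite deterministic class. For finite classes, $\log|\Pi|$ can overstate the difficulty by an arbitrary factor. We identify the quantity that should replace it.

### 1.1 Related Work

Even-Dar et al. [2] introduced online MDPs with a fixed mixing kernel. In that setting, Zhao et al. [3] obtain regret $\tilde O(\sqrt{\tau T})$ through a reduction to switching costs. For adversarial transitions in episodic tabular MDPs, Schlisselberg et al. [4] give a lower bound matching the full-information bound of [1] for Markov policies. They and Wang et al. [5] also treat bandit feedback. These results concern the full policy class of a tabular MDP.

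The closest work on general classes is by Bhatia and Sridharan [6]. They bound policy regret by a sequential Rademacher complexity [7] plus a stability term for a regularized empirical risk minimizer, and show that both terms are needed on some instances. In online control, Xu [8] competes with general classes by tracking an average of their counterfactual trajectories. Our algorithm executes its mixtures in a similar way.

Without dynamics, the Littlestone dimension $L$ [9, 10] governs online classification. The optimal regret is $\Theta(\sqrt{LT})$. The lower bound is due to Ben-David et al. [11], the binary upper bound to Alon et al. [12], and the multiclass upper bound to Ashkezari and Ben-David [13]. We borrow the epoch construction of [11] and the idea, from [12], of chaining learners that update on random subsamples. Our potential follows the Burkholder method [14, 15].

Bhaskar [16] counts realizable leaves of decision trees, and Filmus et al. [17] measure unbalanced Littlestone trees by average depth. Mou et al. [18] use the Littlestone dimension of a policy class for lower bounds in deterministic systems. Doron-Arad et al. [19] show that iterating a class autoregressively can raise its Littlestone dimension by a factor logarithmic in the number of steps. A similar effect appears in Section 4.1.

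### 1.2 Our Contributions

All results are for the game above, under uniform mixing with $\tau\ge1$ known to the learner.

First, we introduce a dimension $D_\tau(\Pi)$ for deterministic classes. For $T\ge5\tau$ it determines the minimax regret of every class with at least two policies, up to universal constants (Theorem 1). No logarithmic factor is lost, and the state space, action space and class may all be infinite. The lower bound holds for the given class on its own state space, provided that space has two states. To our knowledge, no such characterization was known.

Second, for arbitrary classes, we bound the regret by a sequential Rademacher complexity with no separate stability term (Theorem 2). For $T\ge12\tau$, we prove a lower bound that matches up to a logarithmic factor and an additive $O(\tau)$. The upper bound improves the order of (1) and of the covering bound of [1].

**Organization:** Section 3 states the results and the algorithm. Section 4 compares $D_\tau$ with the Littlestone dimension and proves the lower bounds. The upper bounds are proved in Appendices A and B.

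## 2 Notations

The state space $\mathcal X$ and action space $\mathcal A$ are standard Borel, and $|\mathcal X|\ge2$. Policies, kernels and losses are measurable. A policy maps states to distributions over actions, and a deterministic policy is written as a map $\mathcal X\to\mathcal A$. Let $P(\pi,m)$ be the Markov kernel on $\mathcal X$ induced by $\pi$ and $m$.

We write $\mathrm{TV}$ for total variation distance and set $\|\pi-\pi'\|_{\infty,1}=2\sup_x\mathrm{TV}(\pi(\cdot|x),\pi'(\cdot|x))$. For a finitely supported distribution $p$ on $\Pi$, let $\langle p,g\rangle=\sum_\pi p(\pi)g(\pi)$. Logarithms are natural, $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs, and $c,C$ are positive universal constants. Throughout,
$$\tau\ge1,\qquad\gamma=e^{-1/\tau},\qquad H=\lceil\tau\rceil,\qquad K=\lceil T/H\rceil,\qquad\rho=e^{-1/(4H)}.$$
We use $\tau\le H\le2\tau$ and $1/(1-\gamma)\le2\tau$. If $T\ge\tau$, then also $K\le2T/\tau$.

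## 3 Online MDP Problems

We use the mixing condition of [1].

**Assumption A1 (Uniform Mixing).** Every kernel $m$ of the adversary satisfies $\mathrm{TV}(dP(\pi,m),d'P(\pi,m))\le\gamma\,\mathrm{TV}(d,d')$ for all state distributions $d,d'$ and all deterministic policies $\pi$.

Taking point masses shows that A1 implies
$$\mathrm{TV}\big(m(\cdot|x,a),m(\cdot|x',a')\big)\le\gamma\quad\text{for all }x\ne x'\text{ and all }a,a'.\tag{2}$$
Conversely, (2) bounds the Dobrushin coefficient of $P(\pi,m)$ by $\gamma$ for every policy, including randomized ones. Thus the two conditions are equivalent. Kernels with a mixing time below $1$ satisfy A1 with $\tau=1$, so our upper bounds cover them too.

Let $R_T^*(\Pi)$ be the infimum, over learners that know $\Pi,\tau,T$, of the supremum of $\mathbb E[R_T(\pi)]$ over $\pi\in\Pi$ and over all sequences satisfying A1.

**The dimension.** Let $V$ be a nonempty class of deterministic policies. A *query tree* for $V$ is a finite rooted tree with the following properties.

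- Each internal node is labeled by a state, and its outgoing edges are labeled by distinct actions.
- Each leaf is *realized*: some $\pi\in V$ takes, at every state on the path to that leaf, the action on the edge that the path follows.

Define
$$W(V)=\sup_{\text{query trees for }V}\ \sum_{\text{leaves }v}\rho^{\operatorname{depth}(v)},\qquad D_\tau(V)=\log W(V).$$
The sum inside the supremum is the *weight* of the tree. Clearly $W$ is monotone in $V$ and is the supremum of its values on finite subclasses. Distinct leaves are realized by distinct policies, so $1\le W(V)\le|V|$.

**Theorem 1.** *Let $\Pi$ be any class of at least two deterministic policies, and let $T\ge5\tau$. Under Assumption A1,*
$$c\min\Big\{T,\sqrt{\tau T D_\tau(\Pi)}\Big\}\le R_T^*(\Pi)\le C\min\Big\{T,\sqrt{\tau T D_\tau(\Pi)}\Big\}.$$
*In particular, the minimax regret is sublinear in $T$ if and only if $D_\tau(\Pi)<\infty$.*

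**General classes.** A *probe* $z$ of length $n$ consists of a start state, $n-1$ kernels satisfying A1, and a function $f:\mathcal X\times\mathcal A\to[0,1]$. For any policy $\pi$, let $z(\pi)$ be the expectation of $f$ at the $n$th state-action pair when $\pi$ is run through these kernels.

A *probe tree* of depth $k$ is a sequence of probes $z_1,\dots,z_k$ in which $z_i$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$. Define
$$\mathfrak R_k=\sup_{\text{probe trees}}\mathbb E\Big[\sup_{\pi\in\Pi}\sum_{i=1}^k\epsilon_iz_i(\pi)\Big].$$
Let $\mathfrak R_k^{(n)}$ be the same quantity for probes of length at most $n$. Both are nondecreasing in $k$, by padding with the zero probe. Both are subadditive in $k$, by splitting the sum and conditioning on the earlier signs.

**Theorem 2.** *Let $\Pi$ be any nonempty class of possibly randomized policies. Under Assumption A1, the algorithm of Figure 1 satisfies $\mathbb E[R_T(\pi)]\le22\,\tau\,\mathfrak R_K$ for all $\pi\in\Pi$. If $T\ge12\tau$, then*
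$$R_T^*(\Pi)\ge c\,\tau\,\frac{\mathfrak R_K-1}{\log K}.$$

**Corollary 3.** *Let $T\ge\tau$, and let $\mathcal N(\cdot)$ be the covering number of $(\Pi,\|\cdot\|_{\infty,1})$. Under Assumption A1,*

*(a) $R_T^*(\Pi)\le22\sqrt{\tau T\log|\Pi|}$;*

*(b) $R_T^*(\Pi)\le C\inf_{0<\alpha\le1}\big\{\alpha T+\sqrt{\tau T}\int_\alpha^1\sqrt{\log\mathcal N(u/(2\tau))}\,du\big\}$.*

**Remark 4.** Part (a) is the rate one expects from switching-cost arguments such as [3], and we record it only for comparison with (1). For (b), fix $\tau$ and suppose $\log\mathcal N(u)=O(u^{-q})$. Corollary 2 of [1] gives regret $O(T^{(q+1)/(q+2)})$. Part (b) gives $O(\sqrt T)$ for $q<2$ and $O(T^{1-1/q})$ for $q>2$. Unlike the algorithm of [1], ours uses $\tau$.

**The algorithm.** Put $\lambda=\mathfrak R_K/K$. If $\lambda=0$, every probe is constant on $\Pi$, and following any one policy gives zero expected regret. So assume $\lambda>0$. For bounded $G:\Pi\to\mathbb R$, define
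$$U(G)=\sup\ \mathbb E\Big[\sup_{\pi\in\Pi}\Big(G(\pi)+\sum_{i=1}^N\epsilon_iz_i(\pi)\Big)-\lambda N\Big].\tag{3}$$
The outer supremum is over probe trees of any finite depth and over stopping times $N\ge0$ of the signs that are bounded by that depth. Lemma 9 shows that $U$ is finite.

For each $G$, fix a tree, a stopping time, and a policy for each stopped sign sequence that together attain (3) to within $\lambda$. Let $p[G]$ be the law of that policy. It has finite support.

Let $d_t^\pi$ be the law of $x_t^\pi$, and let $c_t(\pi)=\mathbb E[\ell_t(x_t^\pi,a_t^\pi)]$. The learner knows $d_t^\pi$ before round $t$ and $c_t$ after it.

> Split the rounds into $K$ blocks of length $H$ (the last may be shorter). Set $G_1=0$.
>
> **for** $k=1,\dots,K$ **do**
>
> 1. Set $p_k=p[G_k]$.
> 2. In each round $t$ of block $k$, let $d_t=\sum_\pi p_k(\pi)d_t^\pi$. Draw $\pi$ with probability $p_k(\pi)\frac{\mathrm d\,d_t^\pi}{\mathrm d\,d_t}(x_t)$ and play $a_t\sim\pi(\cdot|x_t)$. On the $d_t$-null set where these weights do not sum to one, draw $\pi$ from $p_k$.
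> 3. Set $G_{k+1}=G_k-\frac1H\sum_{t\in\text{block }k}c_t$.

*Figure 1: The block potential algorithm.*

### 3.1 Proof Sketch

As in [1], we split the regret in two. Let $k(t)$ be the block containing round $t$. Then $\mathbb E[R_T(\pi)]=B_T+C_T(\pi)$, where
$$B_T=\sum_t\big(\mathbb E[\ell_t(x_t,a_t)]-\langle p_{k(t)},c_t\rangle\big),\qquad C_T(\pi)=\sum_t\big(\langle p_{k(t)},c_t\rangle-c_t(\pi)\big).\tag{4}$$
In [1], $B_T$ is small because the policy rarely changes. Here $p_k$ may change completely between blocks. However, $U$ is nearly linear along every probe, so no probe distinguishes $p_k$ from $p_{k+1}$ by more than $7\lambda$. The probability of being in a given set of states is itself a probe. Mixing therefore bounds $B_T$.

For Theorem 1 we then show $\mathfrak R_K=O(\sqrt{KD_\tau})$. The function $W$ supplies both a predictor of the best policy's actions and a code for those actions. By mixing, a prediction of a probe's value can be tested by querying at most $H$ states. We chain predictors that run these tests at geometrically increasing rates.

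For the lower bound, the discount $\rho$ forces an optimal query tree to have a balanced split within $H$ queries. The adversary can implement that split with a mixing chain.

## 4 The Dimension and the Lower Bounds

For a deterministic class $V$, write $V_{x,a}=\{\pi\in V:\pi(x)=a\}$.

### 4.1 Comparison with the Littlestone Dimension

The Littlestone dimension of $\Pi$ is the largest depth of a complete binary query tree for $\Pi$.

**Proposition 5.** *Let $\Pi$ be a deterministic class with Littlestone dimension $L$. Then $D_\tau(\Pi)\ge L/3$. If $|\mathcal A|=A<\infty$, then $D_\tau(\Pi)\le L\log(4HA)$.*

*Proof.* A complete binary tree of depth $L$ has weight $(2\rho)^L$, and $\log(2\rho)\ge\log2-\frac14>\frac13$.

For the upper bound, let $\beta=4HA$. We show by induction on height that a query tree for a class $V$ of dimension $L$ has weight at most $\beta^L$. This is clear for a single node, and for $L=0$, where $|V|=1$. Otherwise let $x$ label the root. The subtree under edge $a$ is a query tree for $V_{x,a}$. At most one of these classes has dimension $L$, since two would give $V$ dimension $L+1$. So the weight is at most
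$$\rho\big(\beta^L+(A-1)\beta^{L-1}\big)\le\rho\big(1+\tfrac1{4H}\big)\beta^L\le\beta^L.\qquad\square$$

With finitely many actions, a deterministic class therefore admits sublinear regret exactly when its Littlestone dimension is finite. That dimension does not determine the rate, because both ends of Proposition 5 occur.

*All policies.* The class of all deterministic policies on $L\ge2$ states and two actions has Littlestone dimension $L$ and $D_\tau\le L\log2$. For $T\ge5\tau$, its regret is $\Theta(\min\{T,\sqrt{\tau TL}\})$.

*Sparse policies.* Let $\mathcal X=\{1,\dots,L\}\times\mathbb N$ and $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$. Let $\Pi$ contain the policies that are nonzero at no more than one state of each row $\{i\}\times\mathbb N$. Querying one state per row shows that the Littlestone dimension is at least $L$. Following nonzero edges in a complete binary query tree shows that it is at most $L$.

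Now query $H$ states of one row, stopping at the first nonzero answer. This tree has weight at least $e^{-1/4}((A-1)H+1)\ge\sqrt{AH}$. Stacking the rows gives $D_\tau\ge\frac L2\log(AH)$. For $T\ge5\tau$, the regret is thus
$$\Theta\Big(\min\big\{T,\sqrt{\tau TL\log(\tau A)}\big\}\Big).$$
The bounds of [1] are vacuous for this class. Truncating each row to $M\ge H$ states leaves this rate unchanged, while $\log|\Pi|\to\infty$ as $M\to\infty$.

### 4.2 Hardness Results

The first lemma turns probes into regret.

**Lemma 6.** *For any class $\Pi$ and any $n\ge1$ with $K'=\lfloor T/(n+H+1)\rfloor\ge1$,*
$$R_T^*(\Pi)\ge\frac{H}{2e^2}\,\mathfrak R^{(n)}_{K'}.$$

*Proof.* Fix a probe tree of depth $K'$ whose probes have length at most $n$. We may assume they have length exactly $n$, by prepending kernels that send every pair to the start state. Fix two states $s\ne s'$. The adversary draws the signs in advance and plays $K'$ episodes. Episode $k$ has three parts.

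1. One round sends every state-action pair to the start state of $z_k$.
2. The next $n$ rounds run $z_k$. In the last of them, the pair $(x,a)$ moves to $s$ with probability $\gamma f(x,a)$, and to $s'$ otherwise.
3. There follow $H$ holding rounds, whose kernel ignores the action. State $s$ stays with probability $\gamma$ and otherwise moves to $s'$. Every other state moves to $s'$.

All these kernels satisfy (2). The loss in the holding rounds is $\frac12(1-\epsilon_k\mathbb I\{x=s\})$. In all other rounds, including any left over at the end, it is $\frac12$.

Nothing revealed before the holding rounds depends on $\epsilon_k$, and actions within them have no effect. The learner's states in those rounds are therefore independent of $\epsilon_k$. Averaged over the signs, its expected total loss is $T/2$.

A policy $\pi$ is at $s$ in the $i$th holding round with probability $\gamma^iz_k(\pi)$. Given the signs, its expected loss is $\frac T2-\frac\kappa2\sum_k\epsilon_kz_k(\pi)$, where $\kappa=\sum_{i=1}^H\gamma^i\ge He^{-2}$. Take the supremum over $\pi$ and average over the signs. Some fixed sign sequence gives at least the average regret. Finally, take the supremum over trees. $\square$

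**Proof of the lower bound in Theorem 2.** Let $n=1+H\lceil\log K\rceil$. Replace each probe longer than $n$ by its last $n$ steps, started from an arbitrary state. By A1, this changes its value by at most $\gamma^{n-1}\le1/K$. Hence $\mathfrak R_K\le\mathfrak R_K^{(n)}+1$.

Since $T/H\ge6$ and $K\le T/H+1$, we have $n+H+1\le H(4+\log K)\le T$. So $K'\ge1$ and $K'\ge K/(16+4\log K)$. Subadditivity gives $\mathfrak R_K^{(n)}\le(17+4\log K)\mathfrak R_{K'}^{(n)}$. Now apply Lemma 6 and use $K\ge6$. $\square$

For deterministic classes, probes of length $H$ suffice. A *check* is a list $(u_1,B_1),\dots,(u_H,B_H)$ of states and measurable sets of actions. A policy *passes* if $\pi(u_i)\in B_i$ for all $i$, and *fails* otherwise.

**Lemma 7.** *For every check there is a probe of length $H$ whose value at each deterministic $\pi$ is $\gamma^{H-1}\mathbb I\{\pi\text{ passes}\}$.*

*Proof.* Choose states $u_i'\ne u_i$ and start at $u_1$. For $i<H$, the $i$th kernel sends $(u_i,a)$ with $a\in B_i$ to $u_{i+1}$ with probability $\gamma$, and to $u'_{i+1}$ otherwise. It sends every other pair to $u'_{i+1}$. These kernels satisfy (2). Take $f(x,a)=\mathbb I\{x=u_H,\ a\in B_H\}$. $\square$

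**Lemma 8.** *Let $V$ be a finite deterministic class with $W(V)>e^{1/4}$. There is a check whose passing and failing subclasses are both nonempty, and each has $W$ at least $W(V)/5$.*

*Proof.* Removing nodes with a single child only increases the weight of a query tree. Trees without such nodes and with at most $|V|$ leaves have finitely many shapes. So some tree attains $W=W(V)$.

Let $w(v)$ be the part of its weight contributed by leaves at or below the node $v$. The subtree at $v$ is a query tree for $V$, so $w(v)\le\rho^{\operatorname{depth}(v)}W$. Put $\theta=\rho^H=e^{-1/4}$, and let $v$ be a deepest node with $w(v)>\theta W$. Such a node exists because the root qualifies. Its depth is less than $H$. It is not a leaf, since $\theta W>1$.

Each child of $v$ has $w\le\theta W$. Some set of children has total $w$ in $[W/5,\theta W]$. Indeed, if one child has $w\ge W/5$, take it alone. Otherwise add children until the total first reaches $W/5$, at which point it is below $2W/5$. Let $B$ be the set of labels of the chosen edges.

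The check lists the states on the path to $v$ with their prescribed actions, followed by the state at $v$ with the set $B$. Pad it to length $H$ with pairs $(u,\mathcal A)$. Leaves below the chosen edges are realized by passing policies. All other leaves are realized by failing policies. Pruning the tree to each set of leaves gives weights at least $W/5$ and $(1-\theta)W\ge W/5$, respectively. $\square$

**Proof of the lower bound in Theorem 1.** Fix a finite $V\subseteq\Pi$ with $|V|\ge2$. Let $k$ be the least integer with $W(V)\le5^ke^{1/4}$. Since $W(V)\ge2\rho>e^{1/4}$, we have $k\ge1$, and thus $D_\tau(V)\le k\log5+\frac14\le2k$. Applying Lemma 8 recursively gives a complete binary tree of checks of depth $k$ in which every sequence of outcomes is produced by some policy in $V$.

Let $K'=\lfloor T/(2H+1)\rfloor$. Since $2H+1\le5\tau\le T$, we have $K'\ge T/(10\tau)$. Let $k'=\min\{k,K'\}$, and form $k'$ epochs of $b=\lfloor K'/k'\rfloor$ signs each. Throughout an epoch, use the probe that Lemma 7 gives for the current check. Move to the passing branch if the sum $S$ of the epoch's signs is positive, and to the failing branch otherwise. Use zero probes after the last epoch.

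A policy consistent with the resulting path collects $\gamma^{H-1}\max\{S,0\}$ in each epoch. Khintchine's inequality gives $\mathbb E|S|\ge\sqrt{b/2}$, and $\gamma^{H-1}\ge1/e$. Hence
$$\mathfrak R_{K'}^{(H)}\ge\frac{k'}{e}\sqrt{\frac b8}\ge\frac{\sqrt{k'K'}}{4e}.$$
Lemma 6 now gives $R_T^*(\Pi)\ge c\min\{T,\sqrt{\tau TD_\tau(V)}\}$. Take the supremum over $V$. $\square$

We do not know whether the logarithmic gap in Theorem 2 can be closed for all randomized classes.

## A Proofs for General Policy Classes

### A.1 Proof of the Upper Bound in Theorem 2

View probes as functions on $\Pi$. Let $\mathcal Z$ be the convex hull of the probes and their negatives.

**Lemma 9.** *We have $\sup_\pi G(\pi)\le U(G)\le\sup_\pi G(\pi)+\mathfrak R_K$. For bounded $G,G'$ and all $z,g\in\mathcal Z$,*
$$U(G')\ge U(G)+\langle p[G],G'-G\rangle-\lambda,\tag{5}$$
$$U(G+z)\le U(G)+\langle p[G],z\rangle+3\lambda,\tag{6}$$
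$$\big|\langle p[G+z]-p[G],g\rangle\big|\le7\lambda.\tag{7}$$

*Proof.* Taking $N=0$ gives $U(G)\ge\sup G$.

For the other side, cut the sum in (3) into segments of $K$ terms. Segment $i\ge0$ is empty unless $N>iK$, an event determined by the first $iK$ signs. Given those signs, the segment padded with zero probes is a probe tree of depth $K$. Therefore
$$\mathbb E\sup_\pi\sum_{i\le N}\epsilon_iz_i(\pi)\le\mathfrak R_K\,\mathbb E\lceil N/K\rceil\le\mathfrak R_K+\lambda\,\mathbb EN.$$
This gives $U(G)\le\sup G+\mathfrak R_K$.

Inequality (5) follows by evaluating at $G'$ the tree, stopping time and policies that define $p[G]$.

Next, let $z$ be a probe. Put $z$ at the root of a tree, and continue with nearly optimal trees and stopping times for $G+z$ and $G-z$. This shows
$$U(G+z)+U(G-z)\le2U(G)+2\lambda.$$
The function $U$ is a supremum of affine functions, so the left side is convex and even in $z$. The inequality therefore holds for all $z\in\mathcal Z$. Bounding $U(G-z)$ from below by (5) gives (6).

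Finally, write $G'=G+z$, $p=p[G]$ and $p'=p[G']$. Applying (5) at $G'$, then (6) at $G$, then (6) at $G'$, we get
$$\begin{aligned}U(G')+\langle p',g-z\rangle-\lambda&\le U(G+g)\le U(G)+\langle p,g\rangle+3\lambda\\&\le U(G')-\langle p',z\rangle+\langle p,g\rangle+6\lambda.\end{aligned}$$
So $\langle p'-p,g\rangle\le7\lambda$. Replacing $g$ by $-g$ gives (7). $\square$

Each $c_t$ is a probe, so $G_{k+1}-G_k\in\mathcal Z$. Since the adversary is oblivious, all $G_k$ and $p_k$ are nonrandom.

**Lemma 10.** *For every $\pi\in\Pi$, $C_T(\pi)\le4H\mathfrak R_K$.*

*Proof.* By (6) and $U(0)\le\mathfrak R_K$,
$$G_{K+1}(\pi)\le U(G_{K+1})\le\mathfrak R_K+\sum_k\langle p_k,G_{k+1}-G_k\rangle+3\lambda K.$$
Multiply by $H$, rearrange, and use $\lambda K=\mathfrak R_K$. $\square$

**Lemma 11.** *$B_T\le14\tau\,\mathfrak R_K$.*

*Proof.* In round $t$ the learner follows a nonrandom Markov policy $\bar\pi_t$. By construction, if the state has law $d_t$ and the action is drawn from $\bar\pi_t$, then the pair has the $p_{k(t)}$-mixture of the laws of $(x_t^\pi,a_t^\pi)$. The expected loss is then $\langle p_{k(t)},c_t\rangle$, and
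$$d_tP(\bar\pi_t,m_t)=\sum_\pi p_{k(t)}(\pi)\,d_{t+1}^\pi.$$

The right side equals $d_{t+1}$ unless round $t+1$ starts a new block. In that case, note that $\pi\mapsto d^\pi_{t+1}(E)$ is a probe for every measurable set $E$. By (7), the right side is then within $7\lambda$ of $d_{t+1}$ in total variation.

Let $\Delta_t$ be the total variation distance between $d_t$ and the true law of $x_t$. Then $\Delta_1=0$, and A1 gives
$$\Delta_{t+1}\le\gamma\Delta_t+7\lambda\,\mathbb I\{t+1\text{ starts a block}\}.$$
Since losses lie in $[0,1]$,
$$B_T\le\sum_t\Delta_t\le\frac{7\lambda K}{1-\gamma}\le14\tau\mathfrak R_K.\qquad\square$$

Decomposition (4), Lemmas 10 and 11, and $H\le2\tau$ give the bound $22\tau\mathfrak R_K$. $\square$

### A.2 Proof of Corollary 3

For each $\pi$, the sum $\sum_k\epsilon_k(z_k(\pi)-\frac12)$ is a martingale with increments bounded by $\frac12$ in absolute value. The usual exponential moment bound for a maximum gives $\mathfrak R_K\le\sqrt{K\log|\Pi|/2}$. Together with $K\le2T/\tau$, this proves (a).

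For (b), let $\delta=\frac12\|\pi-\pi'\|_{\infty,1}$. In a probe of length $n$, replace $\pi$ by $\pi'$ one step at a time. The replacement at step $n$ changes the value by at most $\delta$. By A1, the replacement at a step $s<n$ changes it by at most $\gamma^{n-s-1}\delta$. Hence
$$|z(\pi)-z(\pi')|\le(1+2\tau)\delta\le2\tau\|\pi-\pi'\|_{\infty,1}.$$

We now use the sequential Dudley bound [7]. For a class of $[-1,1]$-valued functions with supremum-norm covering numbers at most $M(u)$, it bounds the unnormalized sequential Rademacher complexity of depth $K$ by
$$C\inf_{0<\alpha\le1}\Big\{\alpha K+\sqrt K\int_\alpha^1\sqrt{\log M(u)}\,du\Big\}.$$
Apply it to the functions $z\mapsto z(\pi)$ with $M(u)=\mathcal N(u/(2\tau))$, and use Theorem 2. $\square$

## B Proof of the Upper Bound in Theorem 1

Write $D=D_\tau(\Pi)$, which is positive because $|\Pi|\ge2$. The regret never exceeds $T$, and $K\le2T/\tau$. By Theorem 2, it therefore suffices to show
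$$\mathfrak R_K\le164\sqrt{KD}.\tag{8}$$
Since $\mathfrak R_K\le K$, we may assume $D<K$.

Fix a probe tree $z_1,\dots,z_K$, and let $\hat\pi\in\Pi$ be an arbitrary function of $\epsilon_1,\dots,\epsilon_K$. We will bound $\mathbb E\sum_k\epsilon_kz_k(\hat\pi)$ by the right side of (8). Let $\Pi_0$ be the finite range of $\hat\pi$.

### B.1 Predicting and Encoding Actions

Let $V\subseteq\Pi_0$ be nonempty, and set $W(\emptyset)=0$. Attaching query trees below a root labeled $x$ shows
$$\rho\sum_aW(V_{x,a})\le W(V).\tag{9}$$

Let $h_V(x)$ be an action maximizing $W(V_{x,a})$. Break ties in favor of the action taken by the earliest policy of $V$ in a fixed order. The choice depends only on how $x$ partitions $V$, so $h_V$ is a measurable deterministic policy. It need not belong to $\Pi$. By (9),
$$a\ne h_V(x)\quad\Longrightarrow\quad W(V_{x,a})\le\frac{W(V)}{2\rho}\le e^{-1/3}W(V).\tag{10}$$
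On nonempty subsets of $\Pi_0$ we have $1\le W\le e^D$. So along any decreasing chain of such sets, $W$ can shrink by a factor $e^{-1/3}$ at most $3D$ times.

For an integer $j\ge0$, define a distribution on actions by
$$q^j_V(a|x)\ \propto\ W(V_{x,a})\,2^{-j\,\mathbb I\{a\ne h_V(x)\}}.$$

**Lemma 12.** *Let $\pi\in\Pi_0$, and let $u_1,\dots,u_n$ be states. Put $V_0=\Pi_0$ and $V_i=(V_{i-1})_{u_i,\pi(u_i)}$. Then*
$$\sum_{i=1}^n\log\frac1{q^j_{V_{i-1}}(\pi(u_i)|u_i)}\le(1+3j)D+\frac{n}{2^jH}.$$

*Proof.* By (9) and monotonicity, the normalizing constant of $q_V^j(\cdot|x)$ is
$$(1-2^{-j})W(V_{x,h_V(x)})+2^{-j}\sum_aW(V_{x,a})\le W(V)\big(1+2^{-j}(\rho^{-1}-1)\big).$$
Since $\rho^{-1}-1\le1/H$, the $i$th term of the sum is at most
$$\log\frac{W(V_{i-1})}{W(V_i)}+j\,\mathbb I\{\pi(u_i)\ne h_{V_{i-1}}(u_i)\}+\frac1{2^jH}.$$
The first terms telescope to at most $D$. By (10), at most $3D$ of the indicators are nonzero. $\square$

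### B.2 Testing a Prediction with $H$ Queries

Let $z$ be a probe of length $n$ and $h$ a deterministic policy. Define a random list $Q(z,h)$ of at most $H$ states as follows. Run $h$ through the probe. Independently draw $i\ge0$ with probability $2^{-i-1}$. List the states visited in the window of steps
$$I_i=\{s\ge1:\ n-(i+1)H<s\le n-iH\},$$
which may be empty.

**Lemma 13.** *For every deterministic policy $\pi$,*
$$|z(\pi)-z(h)|\le4\,\mathbb P\big(\pi(x)\ne h(x)\text{ for some }x\in Q(z,h)\big).$$

*Proof.* Let $\delta_i$ be the probability that, during $I_i$, the trajectory of $h$ visits a state where $\pi$ and $h$ differ. Let $y_i$ be the value of the probe when $h$ is used through step $n-iH$ and $\pi$ is used afterwards. Then $y_0=z(h)$, and $y_i=z(\pi)$ for large $i$.

The runs defining $y_i$ and $y_{i+1}$ use different policies only during $I_i$. Couple them to agree until the first disagreement of the policies in that window. With probability $1-\delta_i$ there is none, and the runs agree through the window and on the next state, if there is one. This gives $|y_0-y_1|\le\delta_0$.

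For $i\ge1$, both runs then make $iH-1$ further transitions under $\pi$. By A1,
$$|y_i-y_{i+1}|\le\gamma^{iH-1}\delta_i\le e^{1-i}\delta_i.$$
Thus $|y_i-y_{i+1}|\le2^{1-i}\delta_i$ for all $i\ge0$. Summing gives $|z(\pi)-z(h)|\le4\sum_i2^{-i-1}\delta_i$, which is the claim. $\square$

### B.3 Chaining

Let $r_j=\min\{1,2^jD/K\}$, and let $J$ be the first index with $r_J=1$. Draw the following *seeds*, independently of each other and of the signs:

- for each $0\le j\le J$ and $k\le K$, a coin that shows heads with probability $r_j$;
- for each such $j$ and $k$, each prefix $\epsilon_1,\dots,\epsilon_{k-1}$, and each nonempty $V\subseteq\Pi_0$, a list distributed as $Q(z_k,h_V)$.

Level $j$ maintains a class, starting from $V_1^j=\Pi_0$. In round $k$ it predicts $v_k^j=z_k(h_{V_k^j})$. If its coin shows heads, it then queries, in order, the states on the list for the current prefix and the class $V_k^j$. Each answer $a$ at a state $x$ replaces the current class $V$ by $V_{x,a}$. The class at the end of the round is $V_{k+1}^j$.

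We compare two ways of answering the queries. In the *true run*, the answer at $x$ is $\hat\pi(x)$. In the *guessed run*, it is drawn from $q_V^j(\cdot|x)$ with fresh randomness, where $V$ is the current class. The classes stay nonempty in both runs. Expectations refer to the true run unless stated otherwise.

**Prediction error.** Condition on all the signs, which fixes $\hat\pi$ and the probes. The class $V_k^j$ is independent of the seeds of round $k$. By Lemma 13, given the earlier seeds, round $k$ queries a state where $\hat\pi$ and $h_{V_k^j}$ differ with probability at least $\frac{r_j}4|z_k(\hat\pi)-v_k^j|$.

In such a round, (10) and monotonicity give $W(V_{k+1}^j)\le e^{-1/3}W(V_k^j)$. There are at most $3D$ such rounds, so
$$\mathbb E\sum_k|z_k(\hat\pi)-v_k^j|\le\frac{12D}{r_j}.\tag{11}$$

**Cost of guessing.** Given the signs and seeds, write $e^{-\Lambda_j}$ for the probability that the guessed run reproduces all the true answers at level $j$. That level makes at most $r_jKH\le2^jDH$ queries in expectation. Lemma 12 therefore gives
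$$\mathbb E\Lambda_j\le(2+3j)D\le3(j+1)D.\tag{12}$$

**One link of the chain.** Put $v_k^{-1}=0$ and $\Lambda_{-1}=0$. Fix $0\le j\le J$ and $\eta>0$, and let
$$b_k=v_k^j-v_k^{j-1},\qquad Y=\eta\sum_k\epsilon_kb_k-\frac{\eta^2}2\sum_kb_k^2.$$
In the guessed run, $b_k$ is a function of the seeds, the guessing randomness and $\epsilon_1,\dots,\epsilon_{k-1}$. Since $\cosh y\le e^{y^2/2}$, the expectation of $e^Y$ in that run is at most $1$.

Restrict this expectation to the event that levels $j$ and $j-1$ both reproduce their true answers. The guesses at the two levels are independent given the signs and seeds, so
$$\mathbb E\,e^{Y-\Lambda_j-\Lambda_{j-1}}\le1.$$
Jensen's inequality and (12) yield
$$\mathbb E\sum_k\epsilon_kb_k\le\frac{6(j+1)D}{\eta}+\frac\eta2\,\mathbb E\sum_kb_k^2.$$

For $j\ge1$, the bound $|b_k|\le1$ and (11) give $\mathbb E\sum_kb_k^2\le24D/r_{j-1}=48K2^{-j}$. The bound $48K2^{-j}$ also holds for $j=0$, where the sum is at most $K$. Optimizing $\eta$,
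$$\mathbb E\sum_k\epsilon_k(v_k^j-v_k^{j-1})\le24\sqrt{(j+1)2^{-j}KD}.$$

**Summing the links.** Write
$$z_k(\hat\pi)=\sum_{j=0}^J(v_k^j-v_k^{j-1})+\big(z_k(\hat\pi)-v_k^J\big).$$
By (11) with $r_J=1$, the last term contributes at most $12D\le12\sqrt{KD}$ to $\mathbb E\sum_k\epsilon_kz_k(\hat\pi)$. By Cauchy–Schwarz,
$$\sum_{j\ge0}\sqrt{(j+1)2^{-j}}\le(1-2^{-1/2})^{-3/2}<6.32.$$
Hence
$$\mathbb E\sum_k\epsilon_kz_k(\hat\pi)\le(24\cdot6.32+12)\sqrt{KD}\le164\sqrt{KD}.$$
Taking the supremum over $\hat\pi$ and over probe trees proves (8), and with it Theorem 1. $\square$
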